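\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\RR}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cond}{\operatorname{cond}}

\begin{document}

\title{On the entrywise Kronecker rank of the inverse\\ of a sum of Kronecker products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S=M\otimes I+I\otimes M$, with $M$ of order $n$, tridiagonal, symmetric and positive definite. A few Kronecker products approximate $S^{-1}$ well in norm, but this says nothing about the exponentially small entries that form its decay pattern. We ask how many products are needed to reproduce \emph{every} entry with relative error at most $\eps$. For all irreducible $M$ of bounded condition number and all $\eps\le 1/2$, the answer has order $\min\{n,\sqrt{n\log(1/\eps)}\}$. For $M={\rm tridiag}(-1,a,-1)$ with fixed $a>2$, and every fixed $\eps\in(0,1)$, we find the exact leading constant as $n\to\infty$. It is attained by a sum of matrix exponentials with positive weights. The upper bound extends to Stieltjes matrices and to several Kronecker terms. In contrast, a pentadiagonal $M$ arbitrarily close to the identity may require $n/4$ products.
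\end{abstract}

\section{Introduction}
Let $M$ be a real symmetric positive definite (SPD) matrix of order $n$, and let
\begin{equation}\label{eq:S}
S=M\otimes I+I\otimes M .
\end{equation}
Matrices of this type represent separable elliptic operators on tensor grids, as well as the Lyapunov operator $X\mapsto MX+XM$. Until section~\ref{sec:gen}, $M$ is tridiagonal. Throughout, $[\alpha,\beta]\subset(0,\infty)$ contains the spectrum of $M$, and $\kappa=\beta/\alpha$. Moduli of matrices and inequalities between them are meant entrywise.

Two properties of $S^{-1}$ have been studied at length; see \cite{Sim} for a recent survey. The first is that its entries decay exponentially away from the diagonal \cite{DMS}. Canuto, Simoncini and Verani \cite{CSV} explained why this decay oscillates. They bounded each entry by an integral of products of two factors, one for each direction of the grid, and evaluated the integral numerically. Benzi and Simoncini \cite{BS} extended this approach to other functions of $S$.

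The second property is that $S^{-1}$ is close in norm to a short sum of Kronecker products \cite{Gra,BH}. The bound on Zolotarev numbers in \cite{BT} gives matrices $A_\nu,B_\nu$ with
\begin{equation}\label{eq:norm}
\Big\|S^{-1}-\sum_{\nu=1}^rA_\nu\otimes B_\nu\Big\|_2\le 4\exp\Big(-\frac{\pi^2r}{\log 4\kappa}\Big)\|S^{-1}\|_2 ,
\end{equation}
so that the number of terms does not depend on $n$.

It is natural to ask whether the two properties can be combined: how many Kronecker products does it take to describe the decay pattern itself? For $0<\eps<1$, let $r_\eps(M)$ be the least $r$ for which there are real $n\times n$ matrices $A_\nu,B_\nu$ with
\begin{equation}\label{eq:def}
\Big|S^{-1}-\sum_{\nu=1}^rA_\nu\otimes B_\nu\Big|\le\eps\,|S^{-1}| .
\end{equation}
We call it the \emph{entrywise Kronecker rank} of $S^{-1}$. For tridiagonal $M$, it is also the length of the shortest separable upper bound for $|S^{-1}|$ that overestimates no entry by more than the factor $(1+\eps)/(1-\eps)$. If $(\lambda_k,u_k)$ are orthonormal eigenpairs of $M$, then $S^{-1}=\sum_ku_ku_k^\top\otimes(M+\lambda_kI)^{-1}$, so $r_\eps(M)\le n$. For fixed $\kappa$, estimate (\ref{eq:norm}) does not improve on this order, because the smallest entries are exponentially small in $n$.

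We show that the true order is $\sqrt n$. For every irreducible tridiagonal $M$ and every $\eps\le1/2$,
\begin{equation}\label{eq:order}
r_\eps(M)\asymp\min\big\{n,\sqrt{n\log(1/\eps)}\,\big\},
\end{equation}
with constants that depend only on $\kappa$. For constant coefficients we obtain an exact law. Let $L=L(\eps)>0$ be the unique solution of
\begin{equation}\label{eq:L}
\prod_{j=1}^\infty\tanh^2\big((j-\tfrac12)L\big)=\frac{1-\eps}{1+\eps};
\end{equation}
for small $\eps$ one has $L=\log(2/\eps)+O(\eps^4)$. Then, for fixed $a>2$ and fixed $\eps\in(0,1)$,
\begin{equation}\label{eq:exact}
r_\eps\big({\rm tridiag}(-1,a,-1)\big)\sim\frac2\pi\Big(1-\frac4{a^2}\Big)^{1/4}\sqrt{nL}\qquad(n\to\infty).
\end{equation}
The lower bounds allow arbitrary factors $A_\nu,B_\nu$, and they already hold for the first column of $S^{-1}$. The value (\ref{eq:exact}) is attained by a quadrature rule for $S^{-1}=\int_0^\infty e^{-tM}\otimes e^{-tM}\dd t$.

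We are not aware of earlier bounds for $r_\eps(M)$. The closest result is that of Moussa \cite{Mou}, who found the best rank-$r$ approximation of the Cauchy kernel in pointwise relative error. This concerns $S^{-1}$ in its eigenvector basis, where the decay pattern is not visible. Exponential sums with uniform relative error for scalar functions are obtained by Poisson summation in \cite{BM}. Entrywise accurate solvers for Sylvester equations with M-matrix coefficients, with no restriction on the rank, are given in \cite{XXL}. We also use two ideas from elsewhere. The link between entries of functions of Stieltjes matrices and divided differences is due to Micchelli and Willoughby \cite{MW}. Almost orthogonality was used by Engquist and Zhao \cite{EZ} to bound normwise separation ranks from below.

In section~\ref{sec:upper} we construct the approximation, and in section~\ref{sec:lower} we prove (\ref{eq:order}) and state the exact asymptotics. Section~\ref{sec:gen} treats different matrices in the different directions and larger bandwidths. The asymptotic results are proved in the Appendix.

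\section{Entrywise approximation of the inverse of $S$ for $M$ tridiagonal}\label{sec:upper}
A diagonal similarity with entries $\pm1$ changes neither $r_\eps(M)$ nor the moduli of the errors below. We may thus assume that $M_{k,k+1}=-b_k\le0$. We label the index $\ell+n(m-1)$ by the grid point $(\ell,m)$, and we write
$$
\gamma_{s,x}(t)=\frac{x^{s+1}t^se^{-xt}}{s!},\qquad t>0,
$$
for the gamma densities. The first step is an exact formula in which the grid distance appears as an exponent.

\begin{proposition}\label{prop:mean}
Let $p=|\ell-i|$ and $q=|m-j|$. Let $\mathfrak b$ be the product of the $p$ numbers $b_k$ between $i$ and $\ell$ and of the $q$ numbers $b_k$ between $j$ and $m$. There is a probability measure $\sigma$ on $[2\alpha,2\beta]$ such that, for all $t>0$,
$$
(e^{-tS})_{(\ell,m),(i,j)}=\mathfrak b\,\frac{t^{p+q}}{p!\,q!}\int e^{-xt}\dd\sigma(x).
$$
In particular, $(S^{-1})_{(\ell,m),(i,j)}=\mathfrak b\binom{p+q}{p}\int x^{-p-q-1}\dd\sigma(x)$.
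\end{proposition}

\begin{proof}
Let $\varphi_k(z)$ be the leading entry of $(zI+M_{k:n,k:n})^{-1}$. For $\ell\ge i$, Cramer's rule gives the classical factorization (see, e.g., \cite{Meu})
\begin{equation}\label{eq:fact}
\big((zI+M)^{-1}\big)_{\ell i}=\big((zI+M)^{-1}\big)_{ii}\prod_{k=i+1}^{\ell}b_{k-1}\varphi_k(z).
\end{equation}
By the spectral theorem, $((zI+M)^{-1})_{ii}$ and each $\varphi_k(z)$ are averages of $(z+x)^{-1}$ over $x\in[\alpha,\beta]$. Inverting the Laplace transform, we see that $(e^{-tM})_{\ell i}$ is $b_i\cdots b_{\ell-1}$ times an average of convolutions of $p+1$ exponentials $e^{-x_0t},\dots,e^{-x_pt}$. Such a convolution equals $t^p/p!$ times the mean of $\exp(-t\sum_k y_kx_k)$ over the simplex $y_k\ge0$, $\sum_k y_k=1$. Hence
\begin{equation}\label{eq:1d}
(e^{-tM})_{\ell i}=b_i\cdots b_{\ell-1}\,\frac{t^p}{p!}\int_\alpha^\beta e^{-xt}\dd\sigma_{\ell i}(x)
\end{equation}
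for a probability measure $\sigma_{\ell i}$. It remains to use $e^{-tS}=e^{-tM}\otimes e^{-tM}$ and to integrate in $t$.
\end{proof}

Every entry of $e^{-tS}$ is therefore a nonnegative mixture of the $\gamma_{s,x}$ with $s<2n$ and $x\in[2\alpha,2\beta]$. A rule that integrates these densities with error $\eps$ gives every entry of $S^{-1}$ with relative error $\eps$, however small the entry is.

\begin{lemma}\label{lem:gauss}
Let $0<x_0\le x_1$, $\kappa=x_1/x_0$, and let $1\le g\le N$ be integers. There is a quadrature rule on $(0,\infty)$, with positive weights and at most $2(4+\log\kappa)\sqrt{Ng}$ nodes, that integrates all $\gamma_{s,x}$ with $0\le s<N$ and $x\in[x_0,x_1]$ with error at most $24e^{-g}$.
\end{lemma}

\begin{proof}
Let $F$ be entire, with $\int_\RR|F(u+\imath v)|\dd u\le Q$ for $|v|\le\rho$. Cauchy's formula gives $\|F^{(2g)}\|_{L^1(\RR)}\le(2g)!\,\rho^{-2g}Q$. On a panel $P$ of length at most $\rho/2$, the Taylor polynomial of degree $2g-1$ at the midpoint differs from $F$ by at most $(\rho/4)^{2g-1}\int_P|F^{(2g)}|/(2g-1)!$. The error of the $g$-point Gauss rule on $P$ is at most $\rho$ times this amount. The composite rule on such panels thus has error at most
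\begin{equation}\label{eq:panel}
8g\,16^{-g}Q .
\end{equation}
We split $(0,\infty)$ at $t'=N/x_1$ and $t''=4N/x_0$.

On $[0,t']$ we put $t=u^2$ and $F(u)=2u\gamma_{s,x}(u^2)$. With $y=xu^2$ and $\eta=xv^2$,
$$
\int_\RR|F(u+\imath v)|\dd u=\frac{2e^\eta}{s!}\int_0^\infty(y+\eta)^s\sqrt{1+\eta/y}\;e^{-y}\dd y\le2e^{2\eta}(1+\sqrt{\pi\eta}).
$$
Here we used $\sqrt{1+\eta/y}\le1+\sqrt{\eta/y}$, the binomial expansion of $(y+\eta)^s$, and $\Gamma(k+\frac12)\le\sqrt\pi\,k!$. We can take $\rho=\sqrt{g/(2x_1)}$ and $Q=e^g(2+\sqrt{2\pi g})$, with $\lceil2\sqrt{2N/g}\rceil$ panels.

On $[t',t'']$ we put $t=e^u$ and $F(u)=e^u\gamma_{s,x}(e^u)$. For $|v|\le1$ we have $\int_\RR|F(u+\imath v)|\dd u=(\cos v)^{-s-1}\le e^{Nv^2}$. We can take $\rho=\sqrt{g/N}$ and $Q=e^g$, with $\lceil2\sqrt{N/g}\,\log4\kappa\rceil$ panels.

The last interval is discarded, since
\begin{equation}\label{eq:tail}
\int_{t''}^\infty\gamma_{s,x}\le2^{s+1}e^{-xt''/2}\le e^{-N}.
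\end{equation}
By (\ref{eq:panel}), the total error is at most $8g(3+\sqrt{2\pi g})(e/16)^g+e^{-N}\le24e^{-g}$. The number of nodes is at most $2\sqrt{Ng}\,(\sqrt2+\log4\kappa)+2g\le2(4+\log\kappa)\sqrt{Ng}$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $g=\lceil\log(24/\eps)\rceil$. If $g\le2n$, there are positive numbers $w_\nu,t_\nu$, $\nu=1,\dots,r$, with $r\le3(4+\log\kappa)\sqrt{ng}$, such that
$$
\Big|S^{-1}-\sum_{\nu=1}^rw_\nu\,e^{-t_\nu M}\otimes e^{-t_\nu M}\Big|\le\eps\,|S^{-1}|
$$
for all symmetric tridiagonal $M$ of order $n$ with spectrum in $[\alpha,\beta]$. For every $\eps\in(0,1)$, these matrices satisfy $r_\eps(M)\le\min\{n,\,3(4+\log\kappa)\sqrt{ng}\}$.
\end{proposition}

\begin{proof}
Combine Proposition~\ref{prop:mean} with Lemma~\ref{lem:gauss} for $N=2n$ and $[x_0,x_1]=[2\alpha,2\beta]$. If $g>2n$, the minimum equals $n$, and $r_\eps(M)\le n$ always holds.
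\end{proof}

In particular, when $b_k\ge0$ and $C\ge0$, the matrix $\sum_\nu w_\nu e^{-t_\nu M}Ce^{-t_\nu M}$ approximates each entry of the solution of $MX+XM=C$ with relative error $\eps$. Its rank is at most $r\operatorname{rank}C$.

\section{On the smallest number of terms}\label{sec:lower}
We now assume that $M$ is irreducible, that is, $b_k>0$ for all $k$. As in \cite{CSV}, we arrange the first column of $S^{-1}$ as the solution $X\ge0$ of $MX+XM=e_1e_1^\top$, so that
\begin{equation}\label{eq:X}
X=\int_0^\infty e^{-tM}e_1e_1^\top e^{-tM}\dd t=\frac1{2\pi}\int_\RR(\imath\omega I+M)^{-1}e_1e_1^\top(\imath\omega I+M)^{-*}\dd\omega .
\end{equation}
The lower bounds rest on the fact that nonnegative combinations of entries preserve relative errors. We write $\cond$ for the spectral condition number.

\begin{lemma}\label{lem:cond}
If $H\ge0$ is SPD and $\eps\cond(H)<1$, then every $\widetilde H$ with $|\widetilde H-H|\le\eps H$ is nonsingular. Consequently, if $K\ge0$ has $R$ rows and $H=KXK^\top$ satisfies these assumptions, then $r_\eps(M)\ge R$.
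\end{lemma}

\begin{proof}
We have $\|\widetilde H-H\|_2\le\eps\|H\|_2<\lambda_{\min}(H)$. The first column of (\ref{eq:def}) gives a matrix $\widetilde X$ of rank at most $r$ with $|\widetilde X-X|\le\eps X$, and we take $\widetilde H=K\widetilde XK^\top$.
\end{proof}

We first choose $K$ so that $H$ depends only on the eigenvalues of $M$.

\begin{proposition}\label{prop:lower}
If $M$ is irreducible and $\eps\le(6\kappa)^{-4}$, then
$$
r_\eps(M)\ge\min\Big\{\frac n8,\ \frac{\sqrt{n\log(1/\eps)}}{20\kappa}\Big\}.
$$
\end{proposition}

\begin{proof}
Scale $M$ so that $\beta=1$. Then $I-M\ge0$. For $0\le k<n$, the matrix $((I-M)^k-(1+z)^kI)(zI+M)^{-1}$ is a polynomial in $M$ of degree less than $n-1$, so its $(n,1)$ entry vanishes. Therefore
$$
e_n^\top(I-M)^k(zI+M)^{-1}e_1=c\,\frac{(1+z)^k}{\prod_j(1+z/\lambda_j)},\qquad c=\frac{b_1\cdots b_{n-1}}{\det M}>0 .
$$
Fix an integer $h\ge4$ and let $R=\lceil n/(2h)\rceil$. Let $K$ have the rows $c^{-1}e_n^\top(I-M)^{\nu h}$, $0\le\nu<R$, and let $H=KXK^\top$. For $y\in\RR^R$ put $P_y(w)=\sum_\nu y_\nu w^\nu$. By (\ref{eq:X}),
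$$
y^\top Hy=\frac1{2\pi}\int_\RR\big|P_y\big((1+\imath\omega)^h\big)\big|^2\,W(\omega)\dd\omega,\qquad W(\omega)=\prod_j\Big(1+\frac{\omega^2}{\lambda_j^2}\Big)^{-1},
$$
and $e^{-n\kappa^2\omega^2}\le W(\omega)\le(1+\omega^2)^{-n}$.

To bound $\lambda_{\max}(H)$, we replace $W$ by its upper bound. By Parseval's identity, the resulting form has entries
$$
\int_0^\infty\gamma_{k,1}\gamma_{l,1}\dd t=\binom{k+l}{k}2^{-k-l-1},\qquad k=n-1-\nu h,\quad l=n-1-\nu'h .
$$
For fixed $k$, this is a unimodal sequence in $l\ge0$ with sum one. Its maximum is $\binom{2k}k2^{-2k-1}\le1/(2\sqrt{2k+1})\le1/(2\sqrt n)$. Sample it with step $h$. Except for the two samples next to the mode, each sample is at most the mean of the $h$ consecutive terms that start at it and run towards the mode. The row sums are thus at most $1/h+1/\sqrt n$, and so is $\lambda_{\max}(H)$.

To bound $\lambda_{\min}(H)$, let $\Omega=\tan(\pi/h)\le4/h$. As $\omega$ runs over $[-\Omega,\Omega]$, the point $w=(1+\imath\omega)^h$ describes a closed curve that winds once around the origin. On this curve $|w|\ge1$ and $|{\rm d}w/w|\le h\dd\omega$. Let $\tilde y$ be $y$ in reverse order, so that $|P_y(1/w)|\le|P_{\tilde y}(w)|$. The residue theorem and the Cauchy--Schwarz inequality give
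$$
\|y\|_2^2=\frac1{2\pi\imath}\oint P_y(w)P_y(1/w)\frac{{\rm d}w}w\le h\,e^{n\kappa^2\Omega^2}(y^\top Hy)^{1/2}(\tilde y^\top H\tilde y)^{1/2}.
$$
Hence $\lambda_{\min}(H)\lambda_{\max}(H)\ge h^{-2}e^{-32n\kappa^2/h^2}$, and
$$
\cond(H)\le(1+h/\sqrt n)^2\,e^{32n\kappa^2/h^2}.
$$

Finally, let $\Lambda=\log(1/\eps)>64/9$ and $h=\max\{4,\lceil8\kappa\sqrt{n/\Lambda}\rceil\}$. The exponential is at most $\eps^{-1/2}$, and $1+h/\sqrt n\le5\kappa<\eps^{-1/4}$. Lemma~\ref{lem:cond} gives $r_\eps(M)\ge n/(2h)$, and $h\le\max\{4,10\kappa\sqrt{n/\Lambda}\}$.
\end{proof}

For fixed $\eps$ the constants can be made much more precise.

\begin{proposition}\label{prop:asym}
Fix $\eps\in(0,1)$, and let $L$ be given by (\ref{eq:L}).

i) Let $M_n$ be irreducible tridiagonal SPD matrices of order $n$ with $\cond(M_n)\le\kappa$. Then
$$
\frac{2}{\pi\sqrt{2\kappa-1}}\le\liminf_{n\to\infty}\frac{r_\eps(M_n)}{\sqrt{nL}}\le\limsup_{n\to\infty}\frac{r_\eps(M_n)}{\sqrt{nL}}\le\frac{2+\log\kappa}\pi .
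$$

ii) If $M_n={\rm tridiag}(-1,a,-1)$ with fixed $a>2$, then
$$
\lim_{n\to\infty}\frac{r_\eps(M_n)}{\sqrt{nL}}=\frac2\pi\Big(1-\frac4{a^2}\Big)^{1/4}.
$$
The limit is attained by sums $\sum_\nu w_\nu\,e^{-t_\nu M_n}\otimes e^{-t_\nu M_n}$ with $w_\nu,t_\nu>0$.
\end{proposition}

The proof is given in the Appendix. The constants in ii) agree for every $\eps$ for the following reason. The ripple of the trapezoidal rule on a Gaussian is a ratio of theta functions. So is the condition number of the Gram matrix of equally spaced Gaussians, and Poisson summation turns one ratio into the other. We also note that both bounds in i) tend to $2/\pi$ as $\kappa\to1$.

We can now prove (\ref{eq:order}). The upper bound is Proposition~\ref{prop:upper}. The lower bound is Proposition~\ref{prop:lower} when $\eps\le(6\kappa)^{-4}$. For larger $\eps\le1/2$, we have $r_\eps(M)\ge r_{1/2}(M)\ge c(\kappa)\sqrt n$. The last inequality follows from i), applied to a minimizing matrix of each order, and from $r_{1/2}(M)\ge1$.

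\begin{example}
The first test matrix in \cite{CSV} is $M={\rm tridiag}(-0.5,2,-0.5)$, which corresponds to $a=4$ and $\kappa=3$. Let its order grow, and take $\eps=10^{-2}$. By (\ref{eq:norm}), two Kronecker products give this relative accuracy in norm for every $n$. By (\ref{eq:exact}), the same accuracy in every entry requires asymptotically $0.592\sqrt{nL}\approx1.36\sqrt n$ products.
\end{example}

\begin{example}\label{ex:lap}
The bound on $\kappa$ cannot be dropped from (\ref{eq:order}). Let $M={\rm tridiag}(-1,2,-1)$. Its eigenpairs satisfy $|u_k|\le ku_1$, $u_1\ge cn^{-3/2}$ and $\lambda_k-\lambda_1\ge4(k^2-1)/(n+1)^2$, where $c$ and $C$ denote positive absolute constants. Hence $e^{-tM}\ge\frac12e^{-\lambda_1t}u_1u_1^\top$ for $t\ge Cn^2$, and all entries of $S^{-1}$ are at least $cn^{-4}$. Since $\|S^{-1}\|_2\le Cn^2$, estimate (\ref{eq:norm}) gives $r_\eps(M)=O(\log n\,\log(n/\eps))$. For fixed $\eps$ and large $n$, the ill-conditioned Laplacian thus needs far fewer terms than any well-conditioned irreducible tridiagonal matrix.
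\end{example}

\section{More general settings}\label{sec:gen}
The upper bound depends on the signs of the entries rather than on the bandwidth. Recall that a Stieltjes matrix is an SPD matrix whose off-diagonal entries are nonpositive.

\begin{proposition}
Let $M_1,\dots,M_d$ be Stieltjes matrices of order $n$ with spectra in $[\alpha,\beta]$, and let $S_d=\sum_kI\otimes\cdots\otimes M_k\otimes\cdots\otimes I$. If $g=\lceil\log(24/\eps)\rceil\le dn$, there are positive $w_\nu,t_\nu$, $\nu=1,\dots,r$, with $r\le2(4+\log\kappa)\sqrt{dng}$, such that
$$
\Big|S_d^{-1}-\sum_{\nu=1}^rw_\nu\,e^{-t_\nu M_1}\otimes\cdots\otimes e^{-t_\nu M_d}\Big|\le\eps\,S_d^{-1}.
$$
\end{proposition}

\begin{proof}
For a Stieltjes matrix $M$, let $G=(zI+M)^{-1}$, and let $G^{(i)}$ be the same resolvent for $M$ without its $i$-th row and column. For $\ell\ne i$ we have $G_{\ell i}=G_{ii}\sum_{k\ne i}G^{(i)}_{\ell k}(-M_{ki})$. By induction, each entry of $G$ is a nonnegative combination of products of at most $n$ diagonal entries of resolvents of principal submatrices. As in Proposition~\ref{prop:mean}, each entry of $e^{-tS_d}$ is then a nonnegative mixture of the $\gamma_{s,x}$ with $s<dn$ and $x\in[d\alpha,d\beta]$. Lemma~\ref{lem:gauss} applies with $N=dn$.
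\end{proof}

Our rules use only an interval containing the spectrum. Among formulas of this kind, the upper constant in Proposition~\ref{prop:asym}\,i) is optimal, including its dependence on $\kappa$. To state this, fix $\alpha<\beta$, and let $\mathcal M_n$ be the set of symmetric tridiagonal matrices of order $n$ with spectrum in $[\alpha,\beta]$. Let $r_\eps^*(n)$ be the least $r$ for which there are arbitrary maps $A_k,B_k:\mathcal M_n\to\RR^{n\times n}$ such that $\sum_{k=1}^rA_k(M_1)\otimes B_k(M_2)$ approximates $(M_1\otimes I+I\otimes M_2)^{-1}$ with entrywise relative error $\eps$, for all $M_1,M_2\in\mathcal M_n$.

\begin{proposition}\label{prop:univ}
For fixed $\eps\in(0,1)$ and $\alpha<\beta$,
$$
\lim_{n\to\infty}\frac{r_\eps^*(n)}{\sqrt{nL}}=\frac{2+\log\kappa}\pi .
$$
\end{proposition}

This proof is also given in the Appendix. Finally, we consider a larger bandwidth without a sign condition. The decay bounds of \cite{CSV} extend to this case, but the square-root law does not.

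\begin{proposition}
For every $n$ and every $\eps\in(0,1)$ there are pentadiagonal SPD matrices $M$ of order $n$, arbitrarily close to $I$, with $r_\eps(M)\ge n/4$.
\end{proposition}

\begin{proof}
Let $M$ be symmetric, with $M_{kk}=1$ and $M_{k+1,k}=-\sqrt2\,\delta$. Let $M_{k+2,k}$ be $\delta^2$ for odd $k$ and zero for even $k$. Put $D={\rm diag}(1,\delta,\dots,\delta^{n-1})$, $T=D^{-1}MD$ and $Y=D^{-1}XD^{-1}$, with $X$ as in (\ref{eq:X}). Then $TY+YT^\top=e_1e_1^\top$.

As $\delta\to0$, $T$ tends to a unit lower triangular matrix $T_0$, and $Y$ tends to the corresponding solution $Y_0$. Forward substitution shows that entry $2j+1$ of $(zI+T_0)^{-1}e_1$ is $(1-z)^j/(1+z)^{2j+1}$. For $0\le u,v<\lceil n/4\rceil$ we obtain
$$
(Y_0)_{4u+1,\,2v+1}=\frac1{2\pi}\int_\RR(1-\imath\omega)^{2(u-v)-1}(1+\imath\omega)^{v-4u-1}\dd\omega .
$$
By the residue theorem, this is zero for $u>v$ and $2^{-3u-1}$ for $u=v$. This submatrix of $Y_0$ is thus triangular and nonsingular.

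Let $|\widetilde Y-Y|\le\eps|Y|$. As $\delta\to0$, the same submatrix of $\widetilde Y$ stays bounded, its diagonal stays away from zero, and its entries below the diagonal tend to zero, all uniformly in $\widetilde Y$. So it is nonsingular for small $\delta$. Diagonal scaling preserves ranks and relative errors, and the claim follows.
\end{proof}

\section{Conclusions}
For a well-conditioned irreducible tridiagonal $M$, reproducing the whole decay pattern of $S^{-1}$ to a fixed relative accuracy takes of the order of $\sqrt n$ Kronecker products. This lies between the bounded number that suffices in norm and the $n$ terms of the spectral formula. Positive exponential sums attain this order. They also attain the optimal constant in two cases: constant coefficients, and formulas that must serve a whole spectral interval. For an individual matrix with variable coefficients, our upper and lower constants differ by a factor depending on $\kappa$, and we have not determined the exact one.

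\appendix
\section{Appendix}
Here we prove Propositions~\ref{prop:asym} and \ref{prop:univ}. All limits are taken as $n\to\infty$. By Jacobi's triple product,
$$
\theta_L(y):=\sum_{k\in\mathbb Z}e^{-Lk^2+2\pi\imath ky}=\prod_{j\ge1}(1-e^{-2jL})\,\big|1+e^{-(2j-1)L+2\pi\imath y}\big|^2 .
$$
Thus $\theta_L$ is largest at $0$ and smallest at $1/2$, and (\ref{eq:L}) states that $\theta_L(1/2)/\theta_L(0)=(1-\eps)/(1+\eps)$. With $E=\sum_{k\ \rm even}e^{-Lk^2}$, this means that
\begin{equation}\label{eq:theta}
(1-\eps)E\le\theta_L\le(1+\eps)E,\qquad \eps=\frac1E\sum_{k\ \rm odd}e^{-Lk^2}=\frac{\theta_{\pi^2/(4L)}(1/2)}{\theta_{\pi^2/(4L)}(0)} ,
\end{equation}
where the last equality is Poisson summation. By (\ref{eq:L}), $\eps$ is a continuous and strictly decreasing function of $L$.

\subsection*{Lower bounds}
We call a probability density \emph{elementary} if it is an average of the densities $xe^{-xt}$ with $x\in[\alpha,\beta]$. Its mean $\mu$ and variance $v$ satisfy
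\begin{equation}\label{eq:mv}
1/\beta\le\mu\le1/\alpha,\qquad\beta^{-2}\le v\le(2/\alpha-1/\beta)\mu ,
\end{equation}
because $\mu$ is the average of $x^{-1}$ and $v+\mu^2$ is the average of $2x^{-2}$.

\begin{lemma}\label{lem:gram}
Fix $\delta>0$ and $\eta>\pi/\sqrt L$. For each $n$, let $f_1,\dots,f_R$ be convolutions of at least $\delta n$ and at most $n$ elementary densities, with means $T_\nu$ and variances $V_\nu$. Assume that, uniformly in $\nu$,
$$
V_{\nu+1}/V_\nu\to1,\qquad(T_{\nu+1}-T_\nu)/\sqrt{V_\nu}\to\eta .
$$
Then the matrix $H_{\nu\nu'}=\sqrt{4\pi}\,(V_\nu V_{\nu'})^{1/4}\int f_\nu f_{\nu'}$ is SPD and satisfies $\eps\cond(H)<1$ for large $n$.
\end{lemma}

\begin{proof}
We have $V_\nu\asymp n$, and elementary densities have uniformly bounded third moments. The Fourier transform of $f_\nu$ is bounded in modulus by $(1+\omega^2/\beta^2)^{-\delta n/2}$. Apply Parseval's identity and rescale $\omega$ by $\sqrt{V_\nu}$. The central limit theorem and dominated convergence give
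$$
H_{\nu\nu'}=e^{-\eta^2(\nu-\nu')^2/4}+o(1),
$$
uniformly for bounded $|\nu-\nu'|$.

The same Fourier bound gives $\sup f_\nu=O(n^{-1/2})$. Every $t$ is at distance at least $|T_\nu-T_{\nu'}|/2$ from one of the two means. Chebyshev's inequality therefore yields $H_{\nu\nu'}=O(|\nu-\nu'|^{-2})$, uniformly. So $H$ differs by $o(1)$, in the maximum row sum norm and hence in the spectral norm, from the Toeplitz matrix with symbol $\theta_{\eta^2/4}$. The eigenvalues of that matrix lie between $\theta_{\eta^2/4}(1/2)$ and $\theta_{\eta^2/4}(0)$. By (\ref{eq:theta}), the ratio of these two numbers exceeds $\eps$, because $\pi^2/\eta^2<L$.
\end{proof}

\emph{Lower bounds in Proposition~\ref{prop:asym}.} Scale the matrices so that $[\alpha,\beta]$ does not depend on $n$. By (\ref{eq:fact}), the function $(e^{-tM})_{\ell1}$ is a positive multiple of the convolution of the $\ell$ elementary densities with Laplace transforms $\varphi_k(z)/\varphi_k(0)$, $k\le\ell$. Let $\mu_k,v_k$ be their means and variances, and put
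$$
T(\ell)=\sum_{k\le\ell}\mu_k,\qquad V(\ell)=\sum_{k\le\ell}v_k,\qquad\Sigma_n=\sum_{\ell=1}^n\frac{\mu_\ell}{\sqrt{V(\ell)}} .
$$
Start from $\ell_1=\lceil\delta n\rceil$. Let $\ell_{\nu+1}$ be the first index with $T(\ell_{\nu+1})\ge T(\ell_\nu)+\eta\sqrt{V(\ell_\nu)}$, as long as there is one. The gaps are $O(\sqrt n)$, so Lemma~\ref{lem:gram} applies. By (\ref{eq:X}), its matrix $H$ is a positively scaled principal submatrix of $X$.

Each gap contributes $\eta+o(1)$ to $\Sigma_n$, and the remaining indices contribute $O(\sqrt{\delta n})$. Apply Lemma~\ref{lem:cond}, and then let $\delta\to0$ and $\eta\to\pi/\sqrt L$. We obtain
\begin{equation}\label{eq:Sigma}
r_\eps(M_n)\ge(1-o(1))\,\frac{\sqrt L}\pi\,\Sigma_n .
\end{equation}

For i), we use $\sum_\ell\mu_\ell/\sqrt{T(\ell)}=2\sqrt{T(n)}+O(1)$ and $T(n)\ge n/\beta$. With (\ref{eq:mv}), these give $\Sigma_n\ge2\sqrt{n/(2\kappa-1)}-O(1)$.

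For ii), write $a+z=2\cosh\vartheta(z)$. Then $\varphi_k=\sinh((n-k+1)\vartheta)/\sinh((n-k+2)\vartheta)$. As $n-k\to\infty$, this tends to $e^{-\vartheta}$ uniformly in a complex neighborhood of $z=0$. Hence $\mu_k\to\vartheta'(0)=(a^2-4)^{-1/2}$ and $v_k\to-\vartheta''(0)=a(a^2-4)^{-3/2}$. It follows that $\Sigma_n\sim2\sqrt n\,(1-4/a^2)^{1/4}$. \qed

\medskip
\emph{Lower bound in Proposition~\ref{prop:univ}.} We apply Lemma~\ref{lem:gram} to $f_\nu=\gamma_{\ell_\nu-1,x_\nu}$, which has mean $\ell_\nu/x_\nu$ and variance $\ell_\nu/x_\nu^2$. Start from $\ell_1=\lceil\delta n\rceil$ and $x_1=\beta$. First keep $x$ fixed and increase $\ell$ by $\lfloor\eta\sqrt\ell\rfloor$ at each step, as long as $\ell\le n$. Then keep $\ell$ fixed and divide $x$ by $1+\eta/\sqrt n$ at each step, as long as $x\ge\alpha$. This produces
$$
R\sim(2-2\sqrt\delta+\log\kappa)\sqrt n/\eta
$$
densities that satisfy the assumptions of the lemma.

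Let $M^{(\nu)}\in\mathcal M_n$ have negative subdiagonal entries and tend to $x_\nu I$. By (\ref{eq:1d}), the normalized function $(e^{-tM^{(\nu)}})_{\ell_\nu1}$ tends to $f_\nu$ in $L^2$. So we can choose the $M^{(\nu)}$ such that the matrix with entries
$$
\int_0^\infty(e^{-tM^{(\nu)}})_{\ell_\nu1}\,(e^{-tM^{(\nu')}})_{\ell_{\nu'}1}\dd t
$$
has condition number less than $1/\eps$ after a positive diagonal scaling. Its $(\nu,\nu')$ entry is an entry of $(M^{(\nu)}\otimes I+I\otimes M^{(\nu')})^{-1}$. It is approximated with relative error $\eps$ by $\sum_kA_k(M^{(\nu)})_{\ell_\nu1}B_k(M^{(\nu')})_{\ell_{\nu'}1}$, and these numbers form a matrix of rank at most $r_\eps^*(n)$. Lemma~\ref{lem:cond} gives $r^*_\eps(n)\ge R$. Now let $\delta\to0$ and $\eta\to\pi/\sqrt L$. \qed

\subsection*{Upper bounds}
\begin{lemma}\label{lem:trap}
Let $\mathcal F_n$ be a set of nonnegative mixtures of the $\gamma_{s,x}$ with $s<2n$ and $x\in[2\alpha,2\beta]$. Let $0<\bar\tau\le1/\alpha$, and let $c$ be positive and continuous on $(0,\infty)$, with $\sqrt c$ integrable near $0$. Assume that for each compact interval $J\subset(0,\infty)$ there is a compact set of pairs $(\mathcal A,\Phi)\in C(J)\times C^2(J)$ with the following properties.
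\begin{itemize}
\item[a)] $\mathcal A>0$, $\Phi$ is concave, $\Phi'(\tau)<0$ for $\tau>\bar\tau$, and $0<-\Phi''(\tau)\le c(\tau)$ wherever $\Phi'(\tau)=0$.
\item[b)] Uniformly in $F\in\mathcal F_n$ and $\tau\in J$, $F(n\tau)$ is $1+o(1)$ times a nonnegative mixture of the functions $\mathcal A(\tau)e^{n\Phi(\tau)}$.
\end{itemize}
Then, for large $n$, there is a rule with positive weights that integrates every $F\in\mathcal F_n$ with relative error at most $\eps$, and whose number of nodes is at most
$$
(1+o(1))\,\frac{\sqrt{nL/2}}\pi\int_0^{\bar\tau}\sqrt{c(\tau)}\dd\tau .
$$
\end{lemma}

\begin{proof}
Fix $0<\delta<\bar\tau/2$, and let $J=[\delta/2,4/\alpha]$. Let $\chi_0+\zeta+\chi_\infty=1$ be the piecewise linear partition of unity in $\tau=t/n$ with transitions on $[\delta,2\delta]$ and $[\bar\tau+\delta,\bar\tau+2\delta]$. We treat the three parts of $F$ separately.

The part $\chi_\infty F$ is discarded. Its integral is $o(1)\int F$, by a) and b) on $J$ and by (\ref{eq:tail}) beyond $J$.

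For $\chi_0F$ we put $t=u^2$ and use the rectangle rule with step $\delta^{1/4}$, which takes $O(\delta^{1/4}\sqrt n)$ nodes. The functions $2u\gamma_{s,x}(u^2)$ are unimodal and, by Stirling's formula, uniformly bounded. Their products with $\chi_0$ thus have uniformly bounded variation, and the error is $O(\delta^{1/4})\int F$.

For $\zeta F$, let $\psi(\tau)=\int_0^\tau\sqrt c$ and $h=\pi\sqrt{2/(nL)}$. Let $\mathcal Q$ be the rule in $\tau$ with nodes $\tau_\nu=\psi^{-1}(\nu h)$ and weights $h/(E\sqrt{c(\tau_\nu)})$. We claim that, uniformly for $f=\mathcal Ae^{n\Phi}$,
\begin{equation}\label{eq:claim}
\Big|\mathcal Q[\zeta f]-\int\zeta f\Big|\le(\eps+o(1))\int_Jf .
\end{equation}
By compactness, it suffices to consider a convergent sequence $(\mathcal A_n,\Phi_n)\to(\mathcal A,\Phi)$. By a), the maximizer $\tau^*$ of $\Phi$ on $J$ is unique, so the maximizers $\tau_n^*$ of $\Phi_n$ tend to it. If $\tau^*\notin\operatorname{supp}\zeta$, both terms on the left of (\ref{eq:claim}) are exponentially smaller than $\int_Jf$.

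Otherwise $\tau^*$ is a nondegenerate interior maximum. By concavity, $\Phi_n(\tau)\le\Phi_n(\tau_n^*)-c_0(\tau-\tau_n^*)^2$ on $J$, for some $c_0>0$ and large $n$. Laplace's method then applies to both the integral and the sum. As a function of $\nu$, the summand is asymptotically a Gaussian with center $y_n=\psi(\tau_n^*)/h$ and variance $L'/(2\pi^2)$, where
$$
L'=L\,\frac{c(\tau^*)}{|\Phi''(\tau^*)|}\ge L .
$$
Poisson summation gives
$$
\frac{\mathcal Q[\zeta f]}{\int_Jf}=\zeta(\tau^*)\frac{\theta_{L'}(y_n)}E+o(1),\qquad\frac{\int\zeta f}{\int_Jf}=\zeta(\tau^*)+o(1).
$$
The function $\theta_{L'}$ is an average of translates of $\theta_L$, so it obeys the bounds in (\ref{eq:theta}). This proves (\ref{eq:claim}), which passes to $F$ by b).

The combined rule has relative error $\eps+O(\delta^{1/4})+o(1)$, and at most $\psi(\bar\tau+2\delta)/h+O(\delta^{1/4}\sqrt n)$ nodes. Apply this with some $\eps'<\eps$ in place of $\eps$. Then let $\delta\to0$ and $\eps'\to\eps$.
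\end{proof}

\emph{Upper bounds in Propositions~\ref{prop:asym}\,i) and \ref{prop:univ}.} Let $\mathcal F_n$ consist of all the $\gamma_{s,x}$ allowed in Lemma~\ref{lem:trap}. Then $\mathcal A=1$ and $\Phi=\xi\log\tau-x\tau$, with $\xi=s/n\in[0,2]$. At a critical point, $-\Phi''=\xi/\tau^2=x/\tau$. We can take $\bar\tau=1/\alpha$ and $c(\tau)=\min\{2/\tau^2,2\beta/\tau\}$, so that
$$
\int_0^{\bar\tau}\sqrt c=\sqrt2\,(2+\log\kappa).
$$
By (\ref{eq:1d}), the resulting rule is accurate for all pairs $M_1,M_2\in\mathcal M_n$. \qed

\medskip
\emph{Upper bound in Proposition~\ref{prop:asym}\,ii).} Take $[\alpha,\beta]=[a-2,a+2]$, and let $\mathcal F_n$ be the set of entries of $e^{-tS}$. Let $I_k$ denote the modified Bessel function $I_k(2t)$. We use Debye's approximation \cite[Ch.~10, \S7]{Olv}. Uniformly in $k\ge0$ and $\tau=t/n\in J$, with $\xi=k/n$,
\begin{equation}\label{eq:debye}
I_k=\frac{(1+o(1))\,e^{n\Psi(\xi,\tau)}}{\sqrt{2\pi n}\,(\xi^2+4\tau^2)^{1/4}},\qquad\Psi(\xi,\tau)=\sqrt{\xi^2+4\tau^2}-\xi\operatorname{arcsinh}\frac\xi{2\tau}.
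\end{equation}
Here $\partial_\xi\Psi=-\operatorname{arcsinh}(\xi/2\tau)$, so $\Psi$ is concave and decreasing in $\xi\ge0$.

Let $i\le\ell$, $p=\ell-i$ and $i'=n+1-\ell$. By the reflection symmetry of $M_n$, we may assume that $i\le i'$. The method of images gives
\begin{align*}
e^{at}(e^{-tM_n})_{\ell i}&=\sum_{k\in\mathbb Z}\big(I_{\ell-i+2k(n+1)}-I_{\ell+i+2k(n+1)}\big)\\
&=I_p-I_{p+2i}-I_{p+2i'}+I_{p+2i+2i'}+\cdots .
\end{align*}
The omitted terms have order at least $2n+2$. By (\ref{eq:debye}), their sum is exponentially smaller than $I_n$. We distinguish two cases.

If $p\ge n/2$, let $w=\exp(-\operatorname{arcsinh}(p/2t))$, which stays away from $1$. By (\ref{eq:debye}) and concavity, $I_{p+k}/I_p=w^k+o(1)$ uniformly in $k\ge0$. The sum is therefore $(1+o(1))(1-w^{2i})(1-w^{2i'})I_p$.

If $p<n/2$, then $p+2i'\ge n+1$, so all terms after the first two are exponentially smaller than $I_{p+1}$. The recurrence $I_{k-1}-I_{k+1}=(k/t)I_k$ gives
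$$
I_p-I_{p+2i}=\sum_{k=p+1,\,p+3,\dots,\,p+2i-1}\frac kt\,I_k .
$$
This is a positive combination in which all orders are at most $n$.

In both cases, $(e^{-tM_n})_{\ell i}$ is $1+o(1)$ times a nonnegative mixture of functions $\mathcal A(\tau)e^{n(\Psi(\xi,\tau)-a\tau)}$ with $\xi\in[0,1]$. The amplitudes are positive, and they range over a compact subset of $C(J)$ once we allow $i,i'=\infty$. Multiplying two such entries, we obtain b) with
$$
\Phi(\tau)=\Psi(\xi_1,\tau)+\Psi(\xi_2,\tau)-2a\tau,\qquad\xi_1,\xi_2\in[0,1].
$$
Put $U_k=\sqrt{4+\xi_k^2/\tau^2}\ge2$. Then
$$
\Phi'=U_1+U_2-2a,\qquad-\Phi''=\frac1\tau\Big(U_1-\frac4{U_1}+U_2-\frac4{U_2}\Big)\ge0 .
$$
Thus $\Phi'<0$ for $\tau>\bar\tau:=(a^2-4)^{-1/2}$, and $\bar\tau\le1/\alpha$. At a critical point we have $U_1+U_2=2a>4$, and hence $1/U_1+1/U_2\ge2/a$. It follows that
$$
0<-\Phi''\le c(\tau):=\frac2\tau\Big(a-\frac4a\Big).
$$
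So a) holds, and $\int_0^{\bar\tau}\sqrt c=2\sqrt2\,(1-4/a^2)^{1/4}$. Lemma~\ref{lem:trap} gives a rule with at most $(1+o(1))\frac2\pi(1-4/a^2)^{1/4}\sqrt{nL}$ nodes, which matches the lower bound. \qed

\end{document}
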